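# Local and Global Ordinal Characterization of Similarity Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judgments of relative similarity can be tested against a geometric model a few stimuli at a time. Victor, Aguilar and Waraich gave rank-order conditions for such local compatibility with a symmetric distance, an ultrametric, and an additive tree. They left open whether the conditions for an additive tree yield a global model. We determine, up to logarithmic factors, how much local compatibility guarantees for each of the three models. Suppose that every set of $k$ stimuli is compatible with the model. In the worst case, the fraction of judgments that the best global model gets wrong is $k^{-2+o(1)}$ for symmetry, zero for an ultrametric, and $k^{-1+o(1)}$ for an additive tree. The bounds allow ties and do not depend on the number of stimuli. In particular, no conditions on a bounded number of stimuli characterize additive trees exactly, but such conditions do characterize them to any prescribed accuracy.

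**Keywords:** triads; rank order; symmetry; ultrametric space; additive trees; local-to-global theorems

## 1 Introduction

A common way to study a perceptual domain is to ask which of two stimuli is more similar to a third. The answers give rank orders of dis-similarities, but not their values. This matters when a geometric model is to be tested. For numerical distances, symmetry can be checked two points at a time, the ultrametric property three at a time, and additive tree (addtree) structure four at a time [1]. For rank orders, each small set of stimuli may admit suitable distances although no single choice of distances serves them all.

Victor, Aguilar and Waraich [2] characterized compatibility on the smallest sets: three stimuli for symmetric and ultrametric distances, and four stimuli with unequal dis-similarities for addtree distances. They observed that the condition for symmetry is not globally sufficient, and they left the corresponding question for addtree models open. Here we treat sets of any size $k$. We ask what fraction of all judgments one model can account for, given that every $k$ stimuli are compatible with some model of the same kind.

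The first result concerns symmetry. One symmetric distance accounts for all but $O(k^{-2}\log^2k)$ of the judgments, and a fraction of order $k^{-2}$ can be unavoidable.

The second concerns ultrametric models, for which nothing is lost. This is essentially known [2], and we include it to complete the comparison.

The third concerns addtree models. For every $k$, we construct judgments in which any $k$ stimuli fit an addtree perfectly, yet every addtree is wrong on a fraction of order at least $1/(k\log k)$. This answers the question of [2] in the negative. We also show that the construction is nearly the worst possible, since one addtree always accounts for all but $O(k^{-1}\log^4k)$ of the judgments.

The Theory section states the main theorem and then takes the three models in turn. The Discussion relates the results to earlier work and describes what remains open. Supporting lemmas and the proof of the addtree upper bound are in the Appendices.

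## 2 Theory

### Overview, key terms, and main result

Let $S$ be a set of $n$ stimuli. A *dis-similarity* assigns a positive number $D(r,x)$ to each ordered pair of distinct stimuli. It need not be symmetric, and ties are allowed. A *triad* $(r;x,y)$ consists of a reference $r$ and two comparison stimuli, all distinct. We identify it with its mirror $(r;y,x)$, so there are $n\binom{n-1}{2}$ triads. As in [2], the choice probability for a triad is taken to reveal only the sign of $D(r,x)-D(r,y)$.

A distance $d$ *violates* the triad if $d(r,x)-d(r,y)$ has a different sign, where zero counts as a sign of its own. If $d$ violates no triad within $U\subseteq S$, then $D$ is *pointwise compatible* with $d$ on $U$. The stronger property that $d$ is a strictly increasing function of $D$ on $U$ is *setwise compatibility*.

The three models are as follows. A *symmetric distance* is a dis-similarity with $d(x,y)=d(y,x)$. An *ultrametric* also satisfies $d(x,y)\le\max(d(x,z),d(y,z))$. An *addtree distance* is given by path lengths between distinct points of a tree with positive edge lengths.

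We call $D$ *$k$-locally compatible* with a model if, on every set of at most $k$ stimuli, it is pointwise compatible with some distance from that model. The *global error* of $D$ is the least fraction of triads violated by a distance on $S$ from the model. Let $\varepsilon_{\rm sym}(k)$, $\varepsilon_{\rm umi}(k)$ and $\varepsilon_{\rm addtree}(k)$ be the suprema of the global error over all finite $S$ and all $k$-locally compatible $D$.

**Theorem (from local to global compatibility).** *There are absolute constants $c,C>0$ such that, for all $k\ge3$,*

$$\frac1{4k^2}\le\varepsilon_{\rm sym}(k)\le\frac{C\log^2k}{k^2},\qquad \varepsilon_{\rm umi}(k)=0,\qquad \frac{c}{k\log k}\le\varepsilon_{\rm addtree}(k)\le\frac{C\log^4k}{k}.$$

The theorem combines Propositions 1–5 below. Throughout, logarithms are natural, $[m]=\{1,\dots,m\}$, and absolute constants may change from line to line. We use the standard Hoeffding and Chernoff inequalities [3]. We also use the standard count of the faces of a hyperplane arrangement: $H\ge p$ affine functions on $\mathbb R^p$ take at most

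$$\sum_{i\le p}2^i\binom Hi\le(6H/p)^p \tag{2.1}$$

different sign vectors.

### Local compatibility and global distance-based models

#### Symmetry

An obstruction to symmetry is a cycle of comparisons [2, 4]. The lower bound comes from superimposing many long cycles.

**Proposition 1 (obstructions to symmetry).** *For $k\ge3$, $\varepsilon_{\rm sym}(k)\ge1/(4k^2)$.*

*Proof.* Take a prime $n$ with $k<n\le2k$, and let $S=\mathbb Z_n$. For $1\le j\le(n-1)/2$, put $D(r,r-j)=2j-1$ and $D(r,r+j)=2j$.

For fixed $j$, the pairs $\{r,r+j\}$ form a cycle through all $n$ stimuli. The triads $(r;r-j,r+j)$ require each pair on this cycle to be shorter than the next. A symmetric distance therefore violates at least one triad for each $j$, which is a fraction $1/(n(n-2))$ of all triads.

On a proper subset of $S$, the $j$th cycle breaks into paths. Give the pairs along each path increasing values in the interval $(j,j+1)$. This violates no triad within the subset. ∎

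For the upper bound, form a directed graph whose vertices are the unordered pairs of stimuli. *Row $r$* consists of the pairs $\{r,x\}$, weakly ordered by $D(r,x)$. Each pair lies in two rows, and two distinct pairs share at most one row. For $x\ne y$, draw an arc $\{r,x\}\to\{r,y\}$ if $D(r,x)\le D(r,y)$, and call it *strict* if the inequality is strict. Each triad thus gives either one strict arc or two opposite non-strict arcs.

The *span* of this arc, and of its triad, is

$$\{z\ne r: D(r,x)\le D(r,z)\le D(r,y)\}.$$

An arc is *long* if its span has at least $12n/k$ elements, and *short* otherwise. Within one row, the short arcs leaving a given pair have nested spans, so there are fewer than $12n/k$ of them. Hence each pair has at most $24n/k$ short outgoing arcs. The same bound holds for incoming arcs.

The key fact is that a contradictory cycle must contain many short arcs, however many long arcs it uses.

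**Lemma 1 (shortening a chain of comparisons).** *Let $k\ge16$, and let $D$ be $k$-locally compatible with symmetry. If $e\to f$ is strict, then every walk from $f$ to $e$ has more than $k/2$ short arcs.*

*Proof.* A closed walk with fewer than $k$ arcs involves at most $k$ stimuli. A compatible symmetric distance on these stimuli is nondecreasing along arcs and increasing along strict arcs. So such a walk has no strict arc.

We claim that any walk $e_0\to\dots\to e_T$ with at most $k/2$ short arcs can be replaced by a walk with the same endpoints and at most $3k/4$ arcs in total. This implies the lemma, because $3k/4+1<k$. We prove the claim by induction on $T$, the case $T=0$ being trivial.

Suppose that $e_t\to e_{t+1}$, in row $r$, and $e_u\to e_{u+1}$, in row $r'$, have a common stimulus $z$ in their spans, where $t<u$. Put $p=\{r,z\}$ and $p'=\{r',z\}$. Then

$$e_t\to p\to e_{t+1},\qquad e_u\to p'\to e_{u+1},$$

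where a step between equal pairs is omitted. Both $p$ and $p'$ lie in row $z$.

By induction, there is a walk from $e_{t+1}$ to $e_u$ with at most $3k/4$ arcs. If $p'$ were strictly below $p$ in row $z$, we would obtain a closed walk with a strict arc and at most $3k/4+3<k$ arcs. This is impossible. Therefore $e_t\to p\to p'\to e_{u+1}$ is a walk with at most three arcs.

Now traverse the original walk, following short arcs as they come. On reaching a long arc $e_t\to e_{t+1}$, take the last $u\ge t$ for which the span of $e_u\to e_{u+1}$ meets its span. Jump to $e_{u+1}$, using at most three arcs, and continue.

The long arcs at which jumps begin have pairwise disjoint spans, so there are at most $k/12$ jumps. The new walk has at most $k/2+3k/12=3k/4$ arcs. ∎

We convert this into a distance by the region-growing method for directed graphs [5, 6]. The row structure supplies large starting regions, which removes the usual dependence on $\log n$.

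**Proposition 2 (approximate global symmetry).** *Let $k\ge16$, and let $D$ be $k$-locally compatible with symmetry.*

*(a) Some symmetric distance violates no triad whose span has at least $12n/k$ elements.*

*(b) Some symmetric distance violates at most a fraction $Ck^{-2}\log^2k$ of all triads.*

*Proof.* Suppose that the pairs are partitioned into an ordered list of blocks, and that no block contains both ends of a strict arc. Give every pair in the $i$th block the distance $i$. A triad can then be violated only if one of its arcs is *backward*, that is, leads to an earlier block.

For (a), take the strongly connected components of the graph of long arcs, in topological order. By Lemma 1, none contains a strict arc. No long arc is backward.

For (b), put $\gamma=n/k^2$ and $J=\lfloor k/4\rfloor$. We partition a set $W$ of pairs recursively, starting with the set of all pairs. At each stage we consider only arcs within $W$. Let $B_j^+(e)$ be the set of pairs reachable from $e$ by a walk with at most $j$ short arcs. Let $B_j^-(e)$ be the set of pairs from which $e$ is reachable in this way. Apply the first of the following cases that holds.

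*Case 1: Some nonempty $A\subseteq W$, contained in one row, sends at most $\gamma|A|$ arcs to $W\setminus A$, or receives at most $\gamma|A|$ arcs from it.* Place $A$ last or first, respectively. Divide $A$ into its tie classes, in the order of the row, and continue with $W\setminus A$. No arc within $A$ is backward. Account for the new backward arcs by charging $\gamma$ to each member of $A$.

If Case 1 does not hold, then

$$|B_2^\pm(e)|\ge\gamma^2/4\quad\text{for all }e\in W. \tag{2.2}$$

To see this, note that $e$ has more than $\gamma$ outgoing arcs, so it has more than $\gamma/2$ in one of its rows, say row $r$. Let $A$ consist of the members of $W$ weakly above $e$ in that row. More than $\gamma|A|>\gamma^2/2$ arcs leave $A$. None of them is in row $r$, and every other row contains at most one member of $A$. Thus any pair receives at most two of these arcs, which gives (2.2) for $B_2^+$. Reversing the arcs gives it for $B_2^-$.

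*Case 2: Some $B_J^\pm(e)$ has at most $|W|/2$ elements.* Suppose it is $B_J^+(e)$; the other case is the same with arcs and order reversed. Write $B_j=B_j^+(e)$. Since $|B_J|\le n^2/4$, eq. (2.2) gives $|B_J|/|B_2|\le k^4$. So for some $j$ with $2\le j<J$,

$$|B_{j+1}|\le k^{4/(J-2)}|B_j|\le\Big(1+\frac{C\log k}{k}\Big)|B_j|.$$

Every arc leaving $B_j$ is short and ends in $B_{j+1}\setminus B_j$. The number of these arcs is therefore at most

$$\frac{24n}{k}\,|B_{j+1}\setminus B_j|\le C\gamma\,|B_j|\log k.$$

Place $B_j$ after $W\setminus B_j$, and continue with both sets. Charge $C\gamma\log k$ to each member of $B_j$.

*Case 3: Every $B_J^\pm(e)$ has more than $|W|/2$ elements.* For any $e,f\in W$, the sets $B_J^+(f)$ and $B_J^-(e)$ meet. Hence some walk from $f$ to $e$ has at most $2J\le k/2$ short arcs. By Lemma 1, $W$ contains no strict arc, and we make it one block.

A pair is charged at most once in Case 1. Each time it is charged in Case 2, the set containing it shrinks by at least half and retains at least $\gamma^2/4=n^2/(4k^4)$ elements. This can happen only $O(\log k)$ times. The total number of backward arcs is therefore $O(n^2\gamma\log^2k)=O(n^3k^{-2}\log^2k)$. ∎

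**Remark.** The threshold in (a) is optimal up to a constant. Take $S=\mathbb Z_{k+1}\times[w]$. Let the dis-similarity from $(i,b)$ be $b'$ to $(i-1,b')$, $w+b'$ to $(i+1,b')$, and $3w$ to every other stimulus. A set of $k$ stimuli omits some class $i$, which we may take to be $0$. On this set, a compatible symmetric distance is $2wi+b+b'$ between $(i,b)$ and $(i+1,b')$, and a large constant elsewhere. On all of $S$, every symmetric distance violates one of the triads $((i,1);(i-1,1),(i+1,1))$, and their spans exceed $n/(k+1)$.

#### Ultrametric

For symmetric $D$, the following is the remark after Proposition 2 of [2]. Symmetry need not be assumed.

**Proposition 3 (global sufficiency for ultrametric).** *If $D$ is $3$-locally compatible with an ultrametric, then it is pointwise compatible with an ultrametric on $S$.*

*Proof.* For $r\ne x$, let $d(r,x)$ be the size of the set $\{r\}\cup\{z\ne r:D(r,z)\le D(r,x)\}$. Then $d$ violates no triad.

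For $z\notin\{r,x\}$, compatibility with an ultrametric on $\{r,x,z\}$ shows that $D(r,z)\le D(r,x)$ exactly when $D(x,z)\le D(x,r)$. Hence $d(r,x)=d(x,r)$. Finally, $d$ orders the three sides of each triangle as some ultrametric does, so it satisfies the ultrametric inequality. ∎

#### Addtree

It is convenient to let several stimuli occupy the same point of a tree. We call the resulting function a *tree distance*. Attaching each stimulus by a new edge of length 1 turns it into an addtree distance with the same rank order.

We use two elementary facts. The first is the four-point condition [1]: of the three sums obtained by splitting four points into two pairs, none strictly exceeds both of the others.

The second describes how a point $*$ can be added to a tree distance $d$ on a set $I$. The extensions that are again tree distances are exactly

$$d(*,z)=h+\max\big(d(i,z)-\tau,\ d(j,z)-d(i,j)+\tau\big),\qquad z\in I, \tag{2.3}$$

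with $i,j\in I$, $0\le\tau\le d(i,j)$ and $h\ge0$. Indeed, in a tree realizing the extension, let $p$ be the point nearest to $*$ in the subtree spanned by $I$. It lies at some distance $h$ from $*$, and at some distance $\tau$ along a path from $i$ to $j$. Both terms in the maximum are at most the distance from $p$ to $z$. One of them equals it, since the path from $z$ to at least one of $i,j$ passes through $p$. Conversely, attaching an edge of length $h$ at such a point realizes (2.3).

The obstruction is built from many triples that overlap little and are translates of a few patterns. Fix $M=10^4$. The following lemma is proved in Appendix A.

**Lemma 2 (a sparse system of triples).** *There is an absolute $\alpha>0$ with the following property. For every large $N$, there are $L=O(\log N)$, integers $a_{l,i}\in\{0,\dots,N-1\}$ for $l\in[L]$ and $i\in[3]$, and a set $E\subseteq[N]\times[L]$ of size $MN$, such that every nonempty $F\subseteq E$ with $|F|\le\alpha N$ satisfies*

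$$\big|\{(i,u+a_{l,i}):(u,l)\in F,\ i\in[3]\}\big|>|F|.$$

**Proposition 4 (obstructions to addtree).** *For every $k\ge3$, there is a symmetric dis-similarity, with distinct values on distinct pairs, that is $k$-locally compatible with an addtree and has global error at least $c/(k\log k)$.*

*Proof.* Take $N=O(k)$ large enough that Lemma 2 applies and $\alpha N\ge k$. Put $w=\lceil N/L\rceil$.

*Step 1: A base tree.* Start with a center $o$ and three arms of length $2N$. Choose numbers $\theta_i$, $\phi_l$ and $p_{l,i,b}$ in $(0,1)$ that, together with $1$, are linearly independent over the rationals. Attach three kinds of stimuli as leaves.

- For $i\in[3]$ and $v\in[2N]$, the *variable* $y_{i,v}$ hangs from the tip of arm $i$ by an edge of length $v+\theta_i$.
- For $e=(u,l)\in E$, the *clause* $x_e$ hangs from $o$ by an edge of length $u+\phi_l$. Its three variables are $y_i(e)=y_{i,u+a_{l,i}}$.
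- For $l\in[L]$, $i\in[3]$ and $b\in[w]$, the *probe* $r_{l,i,b}$ hangs by an edge of length $p_{l,i,b}$ from the point of arm $i$ whose distance from $o$ is

$$t_{l,i}=N+\tfrac12(a_{l,i}+\theta_i-\phi_l).$$

The probes with a given $b$ form a *layer*. There are $n=6N+MN+3Lw=O(N)$ stimuli. Call their distance $d_0$.

*Step 2: The ties.* We claim that the tied triads of $d_0$ are exactly

$$(r_{l,i,b};\,x_e,\,y_i(e)),\qquad e=(u,l)\in E,\ i\in[3],\ b\in[w]. \tag{2.4}$$

Consider a triad $(z;s,s')$. If a comparison stimulus is a probe, its edge length occurs in only one of the two distances, so there is no tie. If $s$ and $s'$ are two clauses, or two variables on one arm, they hang from the same point by different lengths. Again there is no tie.

Otherwise, the path from $s$ to $s'$ passes through $o$. A tie means that $z$ branches off at its midpoint. This requires $|d_0(o,s)-d_0(o,s')|$ to be $0$, $4N$, or some $2t_{l,i}$. For variables on different arms, linear independence rules this out. For $y_{i,v}$ and $x_{(u,l)}$, the difference is $2N+v-u+\theta_i-\phi_l$. It is on the list exactly when $v=u+a_{l,i}$, and it then equals $2t_{l,i}$. This proves the claim. We call the triads (2.4) *critical*.

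*Step 3: Breaking the ties.* Give each clause a *head* $\operatorname{hd}(e)\in[3]$, to be chosen in Step 5. For each critical triad, increase the distance between $r_{l,i,b}$ and $x_e$ slightly if $i=\operatorname{hd}(e)$, and decrease it slightly otherwise. No triad is now tied, so a further small perturbation makes all values distinct without changing any sign. Call the result $D$.

Non-critical triads have the same signs under $D$ as under $d_0$. In a critical triad, $x_e$ is the more distant comparison stimulus exactly when $i=\operatorname{hd}(e)$.

*Step 4: Local compatibility.* Let $U$ have at most $k$ elements, and let $F=\{e:x_e\in U\}$. We first find a real function $\psi$ on the variables such that

$$\psi\big(y_{\operatorname{hd}(e)}(e)\big)<\max_{i\ne\operatorname{hd}(e)}\psi\big(y_i(e)\big)\qquad\text{for all }e\in F. \tag{2.5}$$

Use induction on $|F|$. If $F$ is nonempty, its clauses contain more than $|F|$ variables, by Lemma 2. So one of these variables, $y$, is not the head variable of any clause of $F$. Solve (2.5) for the clauses that do not contain $y$, and then make $\psi(y)$ larger than all other values.

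Now perturb the base tree using a small $\eta>0$. Change the length of the edge of each variable $y$ by $\eta\psi(y)$. For $e\in F$, write $\psi_i=\psi(y_i(e))$, and name the arms $i_1,i_2,i_3$ so that $i_1$ is the head and $\psi_{i_1}<\psi_{i_2}$. Choose $\xi$ and $\sigma>0$ with

$$\psi_{i_1}<\xi<\psi_{i_2},\qquad \xi-2\sigma<\psi_{i_3}.$$

Move the point of attachment of $x_e$ a distance $\eta\sigma$ along arm $i_3$. Adjust its edge so that its distance from $o$ is $d_0(o,x_e)+\eta\xi$.

The distances from $x_e$ to the probes change by $\eta\xi$ on arms $i_1$ and $i_2$, and by $\eta(\xi-2\sigma)$ on arm $i_3$. Those from $y_i(e)$ change by $\eta\psi_i$. So every critical triad of $e$ has the sign prescribed by $D$. For small $\eta$, all non-critical signs are unchanged. The perturbed tree therefore violates no triad within $U$.

*Step 5: Global error.* Let $d$ be any tree distance on $S$, with any underlying tree, and fix a layer $b$. For $e=(u,l)$, write $r_i=r_{l,i,b}$ and define

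$$Q_i=d(y_i(e),r_i)+d(r_{i'},r_{i''}),\qquad Q_i'=d(x_e,r_i)+d(r_{i'},r_{i''}),$$

where $\{i,i',i''\}=[3]$. Let $\mu(e)$ be the least index that maximizes $Q_i$.

Suppose that $\mu(e)=\operatorname{hd}(e)=j$, and that $d$ violates none of the three critical triads of $e$ in this layer. Then $Q'_j>Q_j\ge Q_i>Q'_i$ for both $i\ne j$. This contradicts the four-point condition for $x_e,r_1,r_2,r_3$. So every clause with $\mu(e)=\operatorname{hd}(e)$ yields a violated triad in layer $b$.

We next count the functions $\mu:E\to[3]$ that can arise from a tree distance. This family of functions depends on neither the layer nor the heads. Suppose a variable $y$ lies in $\deg y\ge1$ clauses. The quantities $Q_i$ involve its distances to at most $\deg y$ probes. By (2.3), two of these probes $r',r''$ (possibly equal) and two real numbers $\xi_y,\zeta_y$ give all of those distances:

$$d(y,r)=\max\big(d(r',r)+\xi_y,\ d(r'',r)+\zeta_y\big).$$

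The degrees of the $6N$ variables sum to $3MN$. By the arithmetic–geometric mean inequality, the number of ways to choose $(r',r'')$ for all variables is at most

$$\prod_y(1+\deg y)^2\le(1+M/2)^{12N}.$$

Fix these choices. Regard the $\xi_y$, the $\zeta_y$, and the distances between the probes of the layer as free parameters. For large $N$, there are at most $12N+\binom{3L}2\le13N$ of them. Each $Q_i$ is the larger of two linear forms in these parameters, so $\mu(e)$ is determined by the signs of $\binom62=15$ linear forms. By (2.1), the number of functions $\mu$ is at most

$$(1+M/2)^{12N}(90M/13)^{13N}\le(7M)^{25N}\le\exp(280N).$$

Choose the heads independently and uniformly. By Hoeffding's inequality, a fixed $\mu$ agrees with them on fewer than $MN/6$ clauses with probability at most $\exp(-MN/18)\le\exp(-555N)$. Hence some choice of heads agrees with every possible $\mu$ on at least $MN/6$ clauses.

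With these heads, every tree distance violates at least $MN/6$ triads in each of the $w$ layers. As a fraction of the $O(N^3)$ triads, this is at least $c/(NL)$, which is of order at least $1/(k\log k)$. ∎

**Remark.** Propositions 3 and 4 of [2] show that four stimuli with distinct symmetric dis-similarities are setwise compatible with an addtree whenever they are pointwise compatible with one. For $k\ge4$, every quadruple in the example above therefore has its own monotonic transformation to an addtree distance. These transformations cannot be made consistent, since even pointwise compatibility fails on $S$.

The converse bound holds in a form that also allows local errors. Let $q\in\{3,4\}$. Suppose that a *loss* in $[0,1]$ is specified for each $q$-element set of stimuli and each weak order of its pairs. For $U\subseteq S$, let $\operatorname{opt}(U)$ be the least average loss, over the $q$-element subsets of $U$, attained by a tree distance on $U$.

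**Proposition 5 (approximate global sufficiency for addtree).** *Let $q\le k\le n$, and let $\bar\varepsilon$ be the mean of $\operatorname{opt}(U)$ over all $k$-element sets $U$. Then*

$$\sqrt{\operatorname{opt}(S)}\le\sqrt{\bar\varepsilon}+\frac{C\log^2k}{\sqrt k}.$$

The proof is in Appendices B and C. To complete the Theorem, take $q=3$ and let the loss be the fraction of the three triads that are violated. Local compatibility gives $\bar\varepsilon=0$, so the global error is $O(k^{-1}\log^4k)$.

There is also a setwise consequence. Take $q=4$, with loss $1$ unless all six distances have the order prescribed by $D$, and loss $0$ if they do. If every $k$ stimuli are setwise compatible with an addtree, then one addtree is setwise compatible with $D$ on all but a fraction $O(k^{-1}\log^4k)$ of the quadruples.

## 3 Discussion

The three models differ in how large a set of stimuli is needed to expose a failure. Suppose that the global error is at least $\varepsilon$. For an ultrametric model, some three stimuli show the failure. For symmetry, about $\varepsilon^{-1/2}$ stimuli suffice, and for an addtree model about $\varepsilon^{-1}$ suffice. Up to logarithmic factors, these numbers can also be necessary. The examples of Proposition 4 are globally symmetric, so the slower addtree rate is due to the additive structure itself.

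### Comparisons to earlier work

For strict rankings, global compatibility with symmetry is equivalent to the absence of cycles of comparisons [4]. General results on directed graphs without short cycles give bounds that depend on $n$. Applied to the graph of pairs, Seymour's theorem [5] gives error $O(k^{-1}\log n\log\log n)$, and the theorem of Fox, Keevash and Sudakov [7] gives $O(n/k^2)$. Proposition 2 obtains the exponent 2 with no dependence on $n$.

Ordinal tree models have been studied in phylogenetics. A six-point condition determines whether the splits suggested by the rankings fit together into a tree [8, 9], but it does not supply edge lengths. Finding a weighted tree that preserves the rankings is NP-hard [10]. This already argues against an exact local characterization, though it gives no rate in terms of $k$. For one-dimensional preference models, it is known that finitely many obstructions do not suffice [11]. Proposition 4 is unconditional and has the optimal exponent. Its use of a random system that is locally satisfiable but globally unsatisfiable follows an idea of Erdős [12].

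That the global error tends to zero as $k$ grows follows, without a useful rate, from the testability of hereditary properties of colored directed hypergraphs [13]. Samples of nearly $1/\varepsilon$ points are known to suffice for testing numerical tree metrics [14, 15], where the four-point condition is an exact local characterization. They also suffice for constraint systems over a fixed finite alphabet [16, 17]; see [18] for a bound polylogarithmic in the alphabet size with a higher power of $1/\varepsilon$. Ordinal addtree models have neither an exact local characterization nor a fixed alphabet.

The proof of Proposition 5 draws on established ideas: greedy insertion in random order [19], sample compression [20], chaining [3], and a self-normalized exponential inequality [21]. Its square-root form parallels the optimistic rates of learning theory [22].

### Limitations and open issues

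The exponents in the Theorem are exact, but logarithmic gaps remain for both symmetry and addtree. The constants are not optimized, and those in Proposition 4 are far from the scale of an experiment. We also take the signs of the comparisons as given, and do not address their estimation from trials.

The lower bound for addtree assumes pointwise compatibility on sets of $k$ stimuli. Under setwise compatibility on these sets, the upper bound still holds, but we do not know whether its exponent is optimal.

## Appendix A: A Sparse System of Triples

*Proof of Lemma 2.* Fix $\alpha>0$ with $75(M+2)\alpha^{1/3}\le\frac12$, and put $L=\lceil8\alpha^{-2}\log N\rceil$. We work modulo $N$. This can only merge points $(i,v)$, so it suffices to prove the inequality there.

We choose the $a_{l,i}$ as in the construction of random Cayley expanders [23], independently and uniformly. For $i\ne j$ and $\omega\ne0$ in $\mathbb Z_N$, Hoeffding's inequality, applied to the real and imaginary parts, shows that

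$$\Big|\frac1L\sum_l\exp\Big(\frac{2\pi\sqrt{-1}\,\omega(a_{l,i}-a_{l,j})}{N}\Big)\Big|\le\alpha$$

fails with probability at most $4\exp(-L\alpha^2/4)\le4N^{-2}$. For large $N$, fix a choice for which it always holds.

Let $W_i,W_j\subseteq\mathbb Z_N$ have at most $2\alpha N$ elements each, and let $(u,l)$ be uniform in $[N]\times[L]$. Expanding the indicators in characters, and using Cauchy–Schwarz and Parseval's identity, gives

$$\Pr(u+a_{l,i}\in W_i,\ u+a_{l,j}\in W_j)\le(2\alpha)^2+\alpha\cdot2\alpha=6\alpha^2. \tag{A.1}$$

Make $(M+2)N$ independent uniform draws of $(u,l)$. Call a set of $s$ draws *crowded* if their triples cover at most $s$ points.

Fix $s\le2\alpha N$ draws and reveal them in order. Let $\nu_t$ be the number of points of the $t$th triple that have appeared earlier. Given the earlier draws, $\Pr(\nu_t\ge1)\le6\alpha$, and $\Pr(\nu_t\ge2)\le18\alpha^2$ by (A.1). With $z=\alpha^{-2/3}$, the conditional mean of $z^{\nu_t}$ is thus at most

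$$1+6\alpha z+18\alpha^2z^3\le25.$$

A crowded set has $\sum_t\nu_t\ge2s$. By Markov's inequality, this has probability at most $(25\alpha^{4/3})^s$. For $s\ge\alpha N$, there are at most $(3(M+2)/\alpha)^s$ sets of $s$ draws. The probability that some crowded set has size between $\alpha N$ and $2\alpha N$ is therefore at most $\sum_{s\ge\alpha N}2^{-s}=o(1)$.

The expected number of coinciding pairs of draws is $O(N/L)=o(N)$. So we can fix an outcome with no such crowded set and with at most $N$ repeated draws.

Delete the repeats. Then, as long as possible, delete a nonempty crowded set of size at most $\alpha N$. A disjoint union of crowded sets is crowded, and the union of the deleted crowded sets grows by at most $\alpha N$ at each step. It can therefore never reach size $\alpha N$. At least $MN$ distinct draws remain, and any $MN$ of them form the required set $E$. ∎

## Appendix B: One-Point Extensions of a Tree

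For a tree distance $d$ on $I$, let $\operatorname{Ext}(d)$ be the set of weak orders on the pairs of $I\cup\{*\}$ induced by the extensions (2.3).

**Lemma 3 (counting extensions).** *Let $|I|=s\ge2$.*

*(a) For nonempty $I'\subseteq I$, the restrictions to $I'\cup\{*\}$ of the orders in $\operatorname{Ext}(d)$ are exactly the orders in $\operatorname{Ext}(d|_{I'})$.*

*(b) $|\operatorname{Ext}(d)|\le s^C$.*

*(c) As $d$ ranges over all tree distances on $I$, there are at most $s^{Cs}$ different sets $\operatorname{Ext}(d)$.*

*Proof.* (a) A restriction of an extension is an extension. Conversely, an extension of $d|_{I'}$ has the form (2.3) with $i,j\in I'$, and the same formula extends $d$.

(b) Fix $i,j$ in (2.3). List the forms $h$, $\tau$ and $d(i,j)-\tau$, together with all differences between quantities of the types

$$h+d(i,z)-\tau,\qquad h+d(j,z)-d(i,j)+\tau,\qquad d(z,z').$$

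These are $O(s^4)$ linear forms in $h$, $\tau$ and the entries of $d$. Their signs determine whether $(h,\tau)$ is admissible, and which weak order it induces. For fixed $d$, apply (2.1) with two variables, and sum over $i,j$.

(c) Consider $H$ fixed linear forms in a scalar $t$ and a vector $v$. As $t$ varies, the set of their sign vectors is determined by the signs of the forms that do not involve $t$, and by the weak order of the zeros of the others. These zeros are linear in $v$. So the set is determined by the signs of at most $H^2$ fixed linear forms in $v$.

Apply this to the list in (b), eliminating first $h$ and then $\tau$, for each $i,j$. It follows that $\operatorname{Ext}(d)$ is determined by the signs of $s^{O(1)}$ fixed linear forms in the entries of $d$.

Every tree distance on $I$ arises from one of at most $(2s)^s$ binary trees with leaf set $I$, with nonnegative lengths on its $2s-3$ edges. For each tree, the entries of $d$ are linear in these lengths. Eq. (2.1) now gives (c). ∎

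## Appendix C: Approximate Global Sufficiency for Addtree

Here we prove Proposition 5. We fit a tree to a random sample and then insert further random stimuli one at a time, each at its best position. The main step shows that a new stimulus costs little more than those already present.

Let $X_1,X_2,\dots$ be independent uniform draws from $S$, and let $m\ge q$. We consider tree distances $d$ on the index set $[m]$, where index $i$ carries the stimulus $X_i$. A set of $q$ indices incurs the specified loss if its stimuli are distinct, and loss zero otherwise. Let $\Lambda_m(d)$ be the average loss over all $q$-element subsets of $[m]$.

For $x\in S$, a $(q-1)$-element set $A\subseteq[m]$, and $\pi\in\operatorname{Ext}(d)$, let $\ell(x,A,\pi)$ be the loss of $A\cup\{*\}$ under $\pi$ when $*$ carries $x$. The cost of inserting $x$ is

$$g(x)=\min_{\pi\in\operatorname{Ext}(d)}\binom m{q-1}^{-1}\sum_A\ell(x,A,\pi).$$

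For a function on $S$, write $P$ for its average over $S$, and $P_m$ for its average over $X_1,\dots,X_m$.

One way to insert $X_i$ is to place $*$ at the position of $i$. Sets $A$ containing $i$ then have loss zero. Summing over $i$ gives

$$P_mg\le\frac{m-q+1}{m}\Lambda_m(d)\le\Lambda_m(d). \tag{C.1}$$

**Lemma 4 (cost of a new stimulus).** *Let $d$ be a random tree distance on $[m]$, which may depend on $X_1,\dots,X_m$ in any way. Put $G=\mathbb E\,Pg$ and $\widehat G=\mathbb E\,P_mg$. Then*

$$\sqrt G\le\sqrt{\widehat G}+\frac{C\log^2m}{\sqrt m}.$$

*Proof. Step 1: Approximation.* Let $A_1,A_2,\dots$ be independent uniform $(q-1)$-element subsets of $[m]$, independent of everything else. Define

$$g_t(x)=\min_{\pi\in\operatorname{Ext}(d)}\frac1t\sum_{j\le t}\ell(x,A_j,\pi).$$

Let $K=m^C$ be the bound of Lemma 3(b), and put $\kappa=2\log K+3$. Write $\mathbb E_A$ for expectation over the $A_j$ alone. We claim that, at every $x$,

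$$\mathbb E_Ag_t\le g,\qquad \mathbb E_A(g_t-g)^2\le\kappa g/t. \tag{C.2}$$

Using a $\pi$ that is optimal for $g$ bounds $g_t$ by an average with mean $g$ and variance at most $g/t$. This gives the first inequality, and also $\mathbb E_A(g_t-g)_+^2\le g/t$. It settles the case $g=0$.

If $g>0$, every $\pi$ has mean loss at least $g$. The multiplicative Chernoff bound and a union bound then give

$$\Pr\nolimits_A(g_t\le g-s)\le K\exp\big(-ts^2/(2g)\big)\qquad\text{for }s>0.$$

Integrating the smaller of this bound and $1$ yields $\mathbb E_A(g-g_t)_+^2\le2(\log K+1)g/t$. This proves (C.2).

Let $T$ be the least power of two that is at least $m$. Put $\Delta_1=g_1$, and $\Delta_t=g_t-g_{t/2}$ for $t=2,4,\dots,T$. By (C.2), and by $g_1^2\le g_1$ when $t=1$,

$$\mathbb E_A\Delta_t^2\le6\kappa g/t. \tag{C.3}$$

*Step 2: A short description.* Fix $t$, and let $I=A_1\cup\dots\cup A_t$, so that $2\le|I|\le\min(m,3t)$. By Lemma 3(a), the function $\Delta_t$ is determined by the stimuli $(X_i)_{i\in I}$ and the *code*

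$$\big(A_1,\dots,A_t,\ \operatorname{Ext}(d|_I)\big).$$

By Lemma 3(c), the possible codes form a fixed list of length at most $m^{Ct}$. This list does not depend on the draws.

*Step 3: Concentration.* Fix a code and a number $\lambda>0$. Let $\Delta$ be the function that the code defines, and put

$$Z=\sum_{i=1}^m\Big[\lambda\big(P\Delta-\Delta(X_i)\big)-\frac{\lambda^2}2\big(P\Delta^2+\Delta(X_i)^2\big)\Big].$$

Since $z-z^2/2\le\frac12$ for all real $z$, each summand is at most $1$.

Condition on $(X_i)_{i\in I}$. Then $\Delta$ is fixed, and the other $X_i$ are independent and uniform. The inequality $\exp(z-z^2/2)\le1+z+z^2/2$ holds for all real $z$. For $i\notin I$, it gives

$$\mathbb E\exp\Big(-\lambda\Delta(X_i)-\frac{\lambda^2}2\Delta(X_i)^2\Big)\le\exp\Big(-\lambda P\Delta+\frac{\lambda^2}2P\Delta^2\Big).$$

So the exponential of each summand with $i\notin I$ has conditional mean at most $1$. It follows that $\mathbb E\exp Z\le\exp(3t)$. By Jensen's inequality,

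$$\mathbb E\max_{\rm codes}Z\le\log\sum_{\rm codes}\mathbb E\exp Z\le Ct\log m.$$

The maximum covers the code that actually occurs, however $d$ was chosen. Dividing by $m\lambda$ and using (C.3), we obtain

$$\mathbb E(P-P_m)\Delta_t\le\frac{3\kappa\lambda}{t}(G+\widehat G)+\frac{Ct\log m}{m\lambda}.$$

Since $\kappa=O(\log m)$, taking the infimum over $\lambda$ gives

$$\mathbb E(P-P_m)\Delta_t\le C\log m\,\sqrt{(G+\widehat G)/m}.$$

*Step 4: Summation.* We have $g=\sum_t\Delta_t+(g-g_T)$, with $O(\log m)$ terms in the sum. By (C.2), $\mathbb E\,P_m(g-g_T)\ge0$ and $\mathbb E\,P(g-g_T)\le\sqrt{\kappa G/m}$. Hence

$$G-\widehat G\le\frac{C\log^2m}{\sqrt m}\Big(\sqrt G+\sqrt{\widehat G}\Big),$$

which implies the lemma. ∎

*Proof of Proposition 5.* Let $\rho=n(n-1)\cdots(n-q+1)/n^q$ be the probability that $q$ draws are distinct. Note that $\rho\ge q!/q^q$.

Complete $\{X_1,\dots,X_k\}$ to a $k$-element set $U$ uniformly at random, independently of the later draws. Take an optimal tree distance on $U$, chosen as a function of $U$ alone. Let $d_k$ be the tree distance that it induces on $[k]$.

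Given that $q$ specified draws among the first $k$ are distinct, symmetry shows that $U$ is uniform and that these draws form a uniform $q$-element subset of $U$. Thus $\mathbb E\Lambda_k(d_k)=\rho\bar\varepsilon$.

For $m\ge k$, obtain $d_{m+1}$ from $d_m$ by inserting $X_{m+1}$ at least cost. With $g$ the cost function of $d_m$,

$$\Lambda_{m+1}(d_{m+1})=\Big(1-\frac q{m+1}\Big)\Lambda_m(d_m)+\frac q{m+1}\,g(X_{m+1}).$$

Put $f_m=\mathbb E\Lambda_m(d_m)$, and let $b_m=Cm^{-1/2}\log^2m$ be the error term of Lemma 4. The draw $X_{m+1}$ is independent of the function $g$. So Lemma 4 and (C.1) give $\mathbb E\,g(X_{m+1})\le(\sqrt{f_m}+b_m)^2$, and therefore

$$f_{m+1}\le f_m+\frac q{m+1}\big(2b_m\sqrt{f_m}+b_m^2\big).$$

Let $\Phi=\sup_{m\ge k}f_m\le1$. We have $\sum_{m\ge k}b_m/m=O(b_k)$ and $\sum_{m\ge k}b_m^2/m=O(b_k^2)$. Summing the recursion gives $\Phi\le\rho\bar\varepsilon+2\beta\sqrt\Phi+\beta^2$ for some $\beta=O(b_k)$. Consequently,

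$$\sqrt\Phi\le\sqrt{\rho\bar\varepsilon}+3\beta. \tag{C.4}$$

It remains to pass from indices back to stimuli. Let $\nu_m$ be the least number of times that any stimulus occurs among the first $m$ draws. If $\nu_m\ge1$, choose one index for each stimulus, independently and uniformly among its occurrences. Restricting $d_m$ to these indices gives a tree distance on $S$. Any set of $q$ indices is retained with probability at most $\nu_m^{-q}$, so

$$\binom nq\operatorname{opt}(S)\le\nu_m^{-q}\binom mq\Lambda_m(d_m).$$

As $m\to\infty$, $\nu_m/m\to1/n$ almost surely. Fatou's lemma gives $\rho\operatorname{opt}(S)\le\liminf_m f_m\le\Phi$. Substituting into (C.4) and dividing by $\sqrt\rho$ completes the proof. ∎
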